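\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Thompson Sampling for Car Dispatching and Pricing:\\ Convergence and Exact Regret Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ridesharing platform has to learn its riders' valuations from their responses to its own prices. Zhao, Chen, Zhang and Zhou proposed to do so by Thompson sampling with a diagonal Laplace approximation, and left its convergence and regret open. We settle both questions in their Gaussian-Poisson model, assuming that the parameters lie in a known box, that a uniform draw is used when the estimate or the sample leaves the box, and that responses are observed on every arc. The samples generically supply only logarithmic total price variance, too little for existing analyses. Nevertheless, the algorithm converges on every instance and has expected regret $\tO(T^{2/3})$, with instance-dependent constants. The exponent is exact: for almost every instance with positive optimal revenue, the regret exponent of each served arc almost surely oscillates forever between $1/2$ and $2/3$. Keeping the full Hessian reduces the regret to $O(\sqrt T\log T)$. For Gaussian parameter perturbations of variance $t^{-\gamma}$, $1/2<\gamma\le1$, the exponent $2/3$ becomes $(1+\gamma)/3$.
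\end{abstract}

\section{Introduction}

A fair platform quotes the same price to all riders who request the same trip at the same time. One price reveals what fraction of riders accept it, but not how they would react to a different price. The platform can therefore settle on a wrong price, together with a wrong demand model that both explains the data and recommends that price.

Thompson sampling is a standard remedy. Zhao et al.~\cite{zhao} use it as the learning component of their dispatching and pricing framework. Each day they draw the mean and standard deviation of the valuations on every arc from an approximate posterior, and execute the plan that is optimal for the draw. Following Chapelle and Li~\cite{cl}, the approximation is a product of Gaussians fitted at the posterior mode. They report good performance in simulations, and ask for a proof of convergence and a finite-sample regret bound.

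There is reason to doubt that the algorithm converges at all. The data mostly determine one combination of the two parameters, and a diagonal approximation of the Hessian mistakes this for knowledge of both. The draw on day $t$ then has variance of order $1/t$, so $T$ days of sampling add only about $\log T$ to the dispersion of the prices. The classical consistency condition~\cite{lw} requires dispersion growing faster than $\log T$.

In this paper we determine what the algorithm does. Under the assumptions and conventions of Sections~\ref{sec:prelim} and~\ref{sec:alg} (a known parameter box, uniform resets, and responses on all arcs), our contributions are as follows.
\begin{enumerate}
\item We prove almost sure convergence and an instance-dependent $\tO(T^{2/3})$ bound on the expected regret, for every network and every instance (Section~\ref{sec:upper}). The feedback between estimates and prices amplifies the logarithmic exploration to a dispersion of nearly $T^{1/3}$ or more.
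\item We prove that the exponent is exact for almost every instance with positive optimal revenue (Section~\ref{sec:lower}). On each served arc, the logarithm of the regret divided by $\log T$ almost surely has upper limit $2/3$ and lower limit $1/2$.
\item We show that inverting the full $2\times2$ Hessian gives regret $O(\sqrt T\log T)$. We also find the exact upper exponent $(1+\gamma)/3$ for parameter perturbations of variance $t^{-\gamma}$ with $1/2<\gamma\le1$.
\end{enumerate}

The intuition for the exponent is as follows. Let $J$ be the sum of squared deviations of past prices from their mean, and let $X$ be the gap between the estimated best price and that mean. One response moves $X$ by about $X/J$ in a random direction. Thus $X$ resembles a multiplicative random walk and collapses towards zero, which freezes the price at an error of about $J^{-1/2}$. The random draws restart the walk from the level $t^{-1/2}$ about once every $J^2$ days. As the walk is nearly a martingale, each attempt reaches the level $J^{-1/2}$ with probability about $\sqrt{J/t}$. The price escapes when $(t/J^2)\sqrt{J/t}\approx1$, that is, when $J\approx t^{1/3}$. By then the regret is $t/J\approx t^{2/3}$.

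\paragraph{Related Works.}
Greedy estimation and control goes back to Anderson and Taylor~\cite{at}, and can fail to learn~\cite{lr,dbz}. Pricing policies that enforce exploration attain regret close to the minimax rate $\sqrt T$~\cite{br,dbz,kz}. We take from \cite{dbz,kz} the use of price dispersion to measure information, and the trade-off between dispersion and estimation error.

The closest analysis is that of Walton and Zhang~\cite{wz}, who study the randomly perturbed prices of Lobo and Boyd~\cite{lb} in generalized linear models. For perturbation variance $t^{-\gamma}$ with $1/2\le\gamma<1$, they prove regret $O(T^\gamma\log T)$. Their argument counts only the dispersion that is injected directly, and gives no sublinear bound at $\gamma=1$. Recent work on competing sellers likewise uses superlogarithmic total perturbation variance~\cite{wuz}. In our model, perturbations of this size have the smaller exponent $(1+\gamma)/3$ for every $\gamma\in(1/2,1]$.

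For Thompson sampling, Riquelme et al.~\cite{rts} compare diagonal approximations experimentally. Phan et al.~\cite{phan} construct approximations with small inference error and linear regret, and Huang et al.~\cite{hlz} prove regret bounds when two divergences from the posterior stay bounded. Here the approximation understates the variance in one direction by an unbounded factor. We know of no earlier sublinear regret bound for this pricing algorithm.

Our upper bound is a discrete version of the occupation-time argument behind Tanaka's formula. Our lower bound uses a fractional-power Lyapunov function, a classical tool for systems with multiplicative noise~\cite{kh}.

\section{Preliminaries}\label{sec:prelim}

We use the stochastic-demand model of~\cite{zhao}. There are $m$ drivers and a finite set $Q$ of spatiotemporal arcs, and driving along arc $e$ costs $c_e$. A dispatching plan determines a \emph{load} $(n_e)\in\{0,\dots,m\}^Q$, the number of cars on each arc. The feasible loads come from a circulation problem and include the zero load. We use no other property of this set.

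Every day, arc $e$ receives $\mathrm{Pois}(\lambda_e)$ riders with independent $\mathcal N(\mu_e,\sigma_e^2)$ valuations, independently across arcs and days. The platform quotes one price on each arc. It observes the number of riders and the number who accept, whether or not a car is available for them. We write $\theta_e^*=(\mu_e,\sigma_e)$ and assume that $\theta_e^*$ and $\lambda_e$ lie in the interiors of a known compact rectangle $K\subset\R\times(0,\infty)$ and a known compact interval $\Lambda\subset(0,\infty)$. Both may be arbitrarily large.

With $n$ cars and price $p$, the expected income on an arc is
\[
\mathcal R(n,p;\theta,\lambda)=p\,\Theta\Big(n,\lambda\Phi\Big(\frac{\mu-p}{\sigma}\Big)\Big),\qquad \Theta(n,y)=\E\min\{n,\mathrm{Pois}(y)\},
\]
where $\Phi$ is the standard Gaussian distribution function. Let $r_n(\theta,\lambda)$ be its maximum over $p\ge0$. The optimal daily revenue $\OPT$ is the maximum of $\sum_e(r_{n_e}(\theta^*_e,\lambda_e)-c_en_e)$ over feasible loads. If the platform uses loads $n_{e,t}$ and prices $p_{e,t}$ on day $t$, its \emph{regret} is
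\[
\Reg(T)=\sum_{t\le T}\Big(\OPT-\sum_e\big(\mathcal R(n_{e,t},p_{e,t};\theta_e^*,\lambda_e)-c_en_{e,t}\big)\Big).
\]

We often describe $\theta=(\mu,\sigma)$ by the coordinates $\beta=(a,b)=(\mu/\sigma,1/\sigma)$, in which $K$ is still convex. With $v(p)=(1,-p)$, a rider accepts price $p$ with probability $\Phi(\beta\cdot v(p))$. The proofs of Lemmas~\ref{lem:price}--\ref{lem:step} are in Appendix~\ref{app}.

\begin{lemma}\label{lem:price}
For $1\le n\le m$ the optimal price $P_n(\theta,\lambda)$ is unique, positive and smooth in $(\theta,\lambda)$, and $\partial_p^2\mathcal R<0$ at this price. There are $c,c_0>0$ such that on $K\times\Lambda$,
\[
\partial_\mu P_n\ge c,\qquad\text{and}\qquad \nabla_\beta P_n\cdot(p,1)\le-c\quad\text{whenever } |p-P_n|\le c_0 .
\]
\end{lemma}

The direction $(p,1)$ changes the price sensitivity while keeping the demand at $p$ fixed.

Throughout, $c$ and $C$ are positive constants that may depend on the instance and the algorithm, but not on time. We write $\asymp$ for equality up to such constants, also in the semidefinite order, and $\tO$ hides a fixed power of the logarithm of time. A probability is \emph{negligible} if it is $O(t^{-k})$ for every $k$. Statements about a day $t$ are meant for all sufficiently large $t$.

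We use the self-normalized inequality of \cite[Theorem~1]{aps}. Let $u_i$ be predictable vectors, let $\xi_i$ be adapted and conditionally $R$-sub-Gaussian, and let $V_t=wI+\sum_{i\le t}u_iu_i^\top$ with $w>0$. With probability at least $1-\delta$,
\begin{equation}\label{eq:sn}
\Big\|\sum_{i\le t}\xi_iu_i\Big\|_{V_t^{-1}}^2\le2R^2\log\frac{\det(V_t/w)^{1/2}}{\delta}\qquad\text{for all }t.
\end{equation}

\section{The Online Learning Setting: Algorithm and Guarantees}\label{sec:alg}

Each arc has independent Gaussian priors on $\mu$ and $\sigma$. After day $t$, let $\hat\theta_t$ be a maximizer over $\R\times(0,\infty)$ of the prior density times the likelihood of all responses on the arc. Let $H_t$ be the negative Hessian of the logarithm of this product at $\hat\theta_t$, in the coordinates $(\mu,\sigma)$. Day $t$ is \emph{valid} for the arc if $\hat\theta_t$ exists, lies in $K$, and $H_t\succ0$. All ties are broken measurably.

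\begin{algorithm}[h]
\caption{Thompson sampling for dispatching and pricing}\label{alg}
\begin{algorithmic}[1]
\For{$t=0,1,2,\dots$}
\For{each arc}
\State Let $\hat\lambda_t$ be the average daily number of riders, clipped to $\Lambda$ ($\hat\lambda_0\in\Lambda$ is arbitrary).
\State If $t\ge1$ and day $t$ is valid, draw $\tilde\theta_t\sim\mathcal N(\hat\theta_t,\Sigma_t)$.
\State If no draw was made or $\tilde\theta_t\notin K$, \emph{reset}: draw $\tilde\theta_t$ uniformly from $K$.
\EndFor
\State On day $t+1$, use a load $(n_e)$ that is optimal for the parameters $(\tilde\theta_{e,t},\hat\lambda_{e,t})_{e}$.
\State Quote the price $P_{\max\{n_e,1\}}(\tilde\theta_{e,t},\hat\lambda_{e,t})$ on each arc $e$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Sampling rules]
The rule {\sf Diag} takes $\Sigma_t=\mathrm{diag}(1/(H_t)_{11},1/(H_t)_{22})$. The rule {\sf Full} takes $\Sigma_t=H_t^{-1}$, and {\sf Marg} takes the diagonal part of $H_t^{-1}$. For $1/2<\gamma\le1$, the rule ${\sf Iso}(\gamma)$ takes $\Sigma_t=t^{-\gamma}I$.
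\end{definition}

With {\sf Diag}, this is the algorithm of \cite[Appendices E and F]{zhao}. Their formula for the variances could also be read as {\sf Marg}, so we cover both. We have added conventions for cases that they do not specify. The reset and the clipping deal with missing modes, negative standard deviations and zero estimated rates. An arc without cars, where every price earns zero, is quoted the one-car price. Their re-allocation of income to drivers affects neither the data nor the regret.

\begin{theorem}\label{thm:upper}
On every instance, Algorithm~\ref{alg} with {\sf Diag} satisfies $|\hat\theta_{e,T}-\theta_e^*|=\tO(T^{-1/6})$ on all arcs with probability $1-O(T^{-3})$, and $\E\,\Reg(T)=\tO(T^{2/3})$. Almost surely, the estimates converge, only finitely many resets occur, and $\Reg(T)=\tO(T^{2/3})$.
\end{theorem}

When the optimal load $n^*$ is unique, we call an arc \emph{served} if $n_e^*\ge1$, and define its regret as
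\[
\Reg_e(T)=\sum_{t\le T}\big(r_{n_e^*}(\theta_e^*,\lambda_e)-\mathcal R(n_e^*,p_{e,t};\theta_e^*,\lambda_e)\big).
\]

\begin{theorem}\label{thm:exact}
Fix the network, costs and arrival rates. For Lebesgue-almost every $(\theta_e^*)\in K^Q$ with $\OPT>0$, the optimal load is unique, and Algorithm~\ref{alg} with {\sf Diag} almost surely satisfies
\[
\limsup_{T\to\infty}\frac{\log\Reg_e(T)}{\log T}=\frac23,\qquad
\liminf_{T\to\infty}\frac{\log\Reg_e(T)}{\log T}=\frac12
\]
on every served arc. The upper limit is also $2/3$ for $\Reg(T)$, almost surely, and for $\E\,\Reg(T)$.
\end{theorem}

\begin{theorem}\label{thm:other}
With {\sf Full} or {\sf Marg}, $\E\,\Reg(T)=O(\sqrt T\log T)$ on every instance. With ${\sf Iso}(\gamma)$, Theorems~\ref{thm:upper} and~\ref{thm:exact} hold with $1/6$ replaced by $(2-\gamma)/6$ and $2/3$ replaced by $(1+\gamma)/3$.
\end{theorem}

To treat the rules together, put $\gamma=1$ for all rules other than ${\sf Iso}(\gamma)$, and let
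\[
\alpha=\frac{2-\gamma}{3}\in\Big[\frac13,\frac12\Big),\qquad \eta_t=t^{-\gamma/2}.
\]
The claimed regret exponent for {\sf Diag} and ${\sf Iso}(\gamma)$ is $1-\alpha$.

\section{The Dynamics of a Single Arc}\label{sec:arc}

Fix an arc and drop the index $e$. Let $\F_t$ be the history of the whole network through day $t$, before $\tilde\theta_t$ is drawn, and let $\E_t$ be expectation given $\F_t$. On day $i$ the price is $p_i$, there are $N_i$ riders, and $A_i$ of them accept. All prices lie in a fixed compact subinterval of $(0,\infty)$. Define
\[
M_t=\sum_{i\le t}N_i,\qquad \bar p_t=\frac1{M_t}\sum_{i\le t}N_ip_i,\qquad J_t=\sum_{i\le t}N_i(p_i-\bar p_t)^2,\qquad x_{t+1}=p_{t+1}-\bar p_t,
\]
with $\bar p_t=p_1$ while $M_t=0$. The \emph{dispersion} $J_t$ is nondecreasing, because
\begin{equation}\label{eq:update}
\bar p_{t+1}-\bar p_t=\frac{N_{t+1}x_{t+1}}{M_{t+1}},\qquad J_{t+1}-J_t=\frac{M_t}{M_{t+1}}N_{t+1}x_{t+1}^2 .
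\end{equation}
Let $G_t=\sum_{i\le t}N_iv(p_i)v(p_i)^\top$. Since $J_t\le CM_t$, every $\Delta=(\Delta_a,\Delta_b)$ satisfies
\begin{equation}\label{eq:gram}
\|\Delta\|_{G_t}^2=M_t(\Delta\cdot v(\bar p_t))^2+J_t\Delta_b^2\ge cJ_t|\Delta|^2 .
\end{equation}

Put $\ell_i(z)=A_i\log\Phi(z)+(N_i-A_i)\log\Phi(-z)$. The log-likelihood $\calL_t(\beta)=\sum_{i\le t}\ell_i(\beta\cdot v(p_i))$ is concave. On bounded sets, $-\ell_i''\asymp N_i$ and $|\ell_i'|+|\ell_i'''|\le CN_i$. Let $\pi(\beta)$ be the logarithm of the prior density at the corresponding $\theta$; it is smooth and bounded above. For a large constant $J_0$, uniformly on $K$,
\begin{equation}\label{eq:hess}
-\nabla^2\calL_t\asymp G_t,\qquad\text{and}\qquad W_t:=-\nabla^2(\calL_t+\pi)\asymp G_t\quad\text{if }J_t\ge J_0 .
\end{equation}
These constants do not depend on $\theta^*$. We will enlarge $J_0$ twice below. Finally, with $z_i^*=\beta^*\cdot v(p_i)$, define the martingales
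\[
S_t=\sum_{i\le t}\ell_i'(z_i^*)v(p_i),\qquad S_t'=\sum_{i\le t}(A_i-N_i\Phi(z_i^*))v(p_i).
\]

\begin{definition}
Day $t$ is \emph{typical} if $\max_{i\le t}N_i\le\log t$, $|M_t/t-\lambda|\le t^{-1/2}\log t$, $J_t\ge J_0$, and $\|S_t\|^2_{G_t^{-1}}+\|S_t'\|^2_{G_t^{-1}}\le C_0\log t$.
\end{definition}

\begin{lemma}\label{lem:typical}
There is $C_0$ such that, for every fixed $J_0\ge1$, day $t$ is typical with probability $1-O(t^{-5})$.
\end{lemma}

\begin{lemma}\label{lem:est}
(a) Suppose $J_t\ge J_0$ and $\|S_t\|_{G_t^{-1}}\le s$, where $s\ge1$. If day $t$ is valid, then $\|\hat\beta_t-\beta^*\|_{G_t}\le Cs$. If $J_t\ge Cs^2$, then day $t$ is valid.

(b) On a typical day, $\big|\sum_{i\le t}\ell_i''(\beta\cdot v(p_i))(p_i-\bar p_t)\big|\le CJ_t\log t$ for every $\beta\in K$.
\end{lemma}

On a valid day, define the \emph{gaps}
\[
X_t^n=P_n(\hat\theta_t,\hat\lambda_t)-\bar p_t\quad(1\le n\le m),\qquad D_t=\min_n|X_t^n|.
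\]
On other days put $X_t^n=0$ and $D_t=\infty$. Tracking all $m$ gaps lets us ignore how the network chooses the load.

\begin{lemma}\label{lem:explore}
On a typical day $t$, with probability at least $c$ given $\F_t$,
\[
N_{t+1}=1\qquad\text{and}\qquad|x_{t+1}|\ge c\min\{1,D_t+\eta_t\}.
\]
For {\sf Full} and {\sf Marg} this holds with $J_t^{-1/2}$ in place of $\eta_t$.
\end{lemma}

We call day $t$ \emph{exploring} if this event occurs. The next lemma exhibits the multiplicative noise.

\begin{lemma}\label{lem:step}
Let day $t$ be typical and valid, with $J=J_t\le t^{3/4}$. Write $x=x_{t+1}$, $N=N_{t+1}$ and $\psi=\ell_{t+1}'(\hat\beta_t\cdot v(p_{t+1}))$. For each $n$ there are $\F_t$-measurable $\kappa,\rho,\nu$ such that, whenever day $t+1$ is valid,
\begin{equation}\label{eq:step}
X_{t+1}^n-X_t^n=(\kappa x+\rho)\psi+\nu(N-\hat\lambda_t)-\frac{Nx}{M_{t+1}}+O\Big(\frac{N^2x^2}{J^2}+\frac{(1+N)^2}{tJ}\Big).
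\end{equation}
Here $|\kappa|\le C/J$ and $|\rho|+|\nu|\le C(\log t)/t$. If $|X_t^n|\le c_0$, then $|\kappa|\ge c/J$.
\end{lemma}

When $N=1$ we have $|\psi|\ge c$. Also, $\psi^*=\ell'_{t+1}(z^*_{t+1})$ is a sum of $N$ independent bounded centered variables, given $\F_t$, the draws and $N$. By Lemma~\ref{lem:est}(a) and \eqref{eq:gram}, on a typical valid day,
\begin{equation}\label{eq:bias}
|\psi-\psi^*|\le CN\Big(\zeta_t+|x|\sqrt{\frac{\log t}{J_t}}\Big),\qquad \zeta_t:=|(\hat\beta_t-\beta^*)\cdot v(\bar p_t)|\le C\sqrt{\frac{\log t}{t}} .
\end{equation}

\section{Part 1 of the Regret Analysis: Escaping from Wrong Prices}\label{sec:upper}

The upper bounds follow from a lower bound on the dispersion.

\begin{proposition}\label{prop:disp}
With probability $1-O(T^{-3})$, we have $J_{2T}\ge T^\alpha/(\log T)^C$ for {\sf Diag} and ${\sf Iso}(\gamma)$, and $J_{2T}\ge c\sqrt T$ for {\sf Full} and {\sf Marg}.
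\end{proposition}

\begin{proof}
Let $L=\lceil\log T\rceil$. By Lemmas~\ref{lem:typical} and~\ref{lem:explore} and Azuma's inequality, the following hold with probability $1-O(T^{-3})$.
\begin{itemize}
\item Every day in $[T,2T]$ is typical.
\item In every subinterval of at least $L^2$ days, a fraction at least $c$ of the days are exploring.
\item If $[T,2T]$ has $L^2$ invalid days, then at least $cL^2$ of the first $L^2$ of them are exploring.
\end{itemize}
For {\sf Full} and {\sf Marg}, each exploring day $t<2T$ adds at least $c/J_{2T}$ to the dispersion. Hence $J_{2T}\ge cT/J_{2T}$, as required.

Now consider the other rules, and assume $J_{2T}\le T^\alpha$, since otherwise we are done. An invalid exploring day adds at least $c$ to the dispersion, and by Lemma~\ref{lem:est}(a) no day with $J_t\ge CL$ is invalid. So there are at most $L^2$ invalid days. Delete them, and cut the remaining intervals whenever $J_t$ passes a power of two. This leaves $O(L^2)$ intervals $[s,u]$ of valid days, on each of which $j\le J_t\le2j$ for some $j\in[J_0/2,J_{2T}]$. With $\eta=\eta_T$, we claim that
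\begin{equation}\label{eq:run}
u-s=\tO(j^{3/2}/\eta).
\end{equation}
Summing \eqref{eq:run} gives $T^{3\alpha/2}=T\eta=\tO(J_{2T}^{3/2})$, which proves the proposition.

Define $f$ by $f(0)=f'(0)=0$ and $f''(y)=1/(|y|+\eta)$. On the range of the gaps, $|f'|\le CL$. Its Bregman divergence satisfies
\begin{equation}\label{eq:breg}
B(y,d):=f(y+d)-f(y)-f'(y)d\ge\frac{\min\{|d|,|y|+\eta\}^2}{4(|y|+\eta)} .
\end{equation}
Write $d_t^n=X^n_{t+1}-X^n_t$. We bound $\Xi=\sum_{n}\sum_{s\le t<u}B(X_t^n,d_t^n)$ from both sides.

\emph{Lower bound.} At most $Cj$ exploring days in $[s,u)$ have $D_t>c_0$, because each adds at least $c$ to the dispersion. On any other exploring day, take $n$ with $|X_t^n|=D_t$. By \eqref{eq:step},
\[
|d_t^n|\ge\frac{c|x|}{j}-\frac{Cx^2}{j^2}-\frac{CL}{T}\ge\frac{c'(D_t+\eta)}{j}.
\]
Here we used that $x$ is bounded, that $J_0$ is large, and that $L/T=o(\eta/j)$. By \eqref{eq:breg} the day contributes at least $c\eta/j^2$. All terms of $\Xi$ are nonnegative, so
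\[
\Xi\ge c\,(u-s-CL^2-Cj)\,\eta/j^2 .
\]

\emph{Upper bound.} For each $n$, telescoping gives
\[
\sum_tB(X^n_t,d_t^n)\le CL\Big|\sum_td_t^n\Big|+\Big|\sum_tf'(X_t^n)d_t^n\Big|.
\]
We show that $\sum_tw_td_t^n=\tO(j^{-1/2})$ for both $w_t=1$ and $w_t=f'(X_t^n)$. By \eqref{eq:update} and Cauchy--Schwarz, $\sum Nx^2\le2j$ and $\sum N|x|\le C\sqrt{Tj}$ over $[s,u)$. Also $j\le\sqrt T$.

First consider the two martingale parts of \eqref{eq:step}, with their increments set to zero on days that violate the hypotheses of Lemma~\ref{lem:step} on day $t$. Apply \eqref{eq:sn} with $w=1/T$ to the first and the Chernoff bound for Poisson variables to the second, and take a union bound over $n$, both weights and all intervals. With probability $1-O(T^{-3})$,
\[
\sum w_t(\kappa x+\rho)\psi^*=\tO\Big(\Big(\frac1T+\sum N(\kappa x+\rho)^2\Big)^{1/2}\Big)=\tO(j^{-1/2}),\qquad
\sum w_t\nu(N-\lambda)=\tO(T^{-1/2}).
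\]
The other parts are bounded in absolute value. By \eqref{eq:bias}, replacing $\psi^*$ by $\psi$ costs
\[
\tO\Big(\sum N\Big(\frac{|x|}j+\frac1T\Big)\Big(\frac1{\sqrt T}+\frac{|x|}{\sqrt j}\Big)\Big)=\tO(j^{-1/2}).
\]
Replacing $\lambda$ by $\hat\lambda_t$ costs $\tO(T^{-1/2})$. The terms $Nx/M_{t+1}$ contribute $\tO(\sqrt{j/T})$, and the remainders contribute $\tO(1/j)$. Hence $\Xi=\tO(j^{-1/2})$. Comparing the two bounds proves \eqref{eq:run}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and of the upper bounds in Theorem~\ref{thm:other}]
With probability $1-O(t^{-3})$, day $t$ is typical on all arcs and $J_t$ obeys Proposition~\ref{prop:disp} with $T=\lfloor t/2\rfloor$. Then Lemma~\ref{lem:est}, \eqref{eq:gram} and \eqref{eq:hess} show that the day is valid, and
\[
|\hat\theta_t-\theta^*|^2\le C(\log t)/J_t,\qquad\|\Sigma_t\|\le C(1/J_t+t^{-\gamma}).
\]
Since $\theta^*$ is interior to $K$, resetting a draw that lies outside $K$ increases its distance from $\theta^*$ by at most a constant factor.

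The regret on day $t+1$ is at most $C\sum_e(|\tilde\theta_{e,t}-\theta_e^*|^2+|\hat\lambda_{e,t}-\lambda_e|^2)$. Indeed, if the sum is below a small constant, then the chosen load is one of the truly optimal loads, because there are finitely many loads. The loss from pricing is then quadratic by Lemma~\ref{lem:price}. Otherwise we use that the daily regret is bounded. Taking expectations and summing gives all the bounds on $\E\,\Reg(T)$.

For {\sf Diag} and ${\sf Iso}(\gamma)$, Gaussian tails and the Borel--Cantelli lemma show that almost surely
\begin{equation}\label{eq:as}
|\tilde\theta_t-\theta^*|^2+|\hat\lambda_t-\lambda|^2=\tO(1/J_t+t^{-\gamma})=\tO(t^{-\alpha}),
\end{equation}
that the same bound holds for $\hat\theta_t$, and that resets stop. The almost sure claims follow.
\end{proof}

\section{Part 2 of the Regret Analysis: Getting Trapped at Wrong Prices}\label{sec:lower}

From now on the rule is {\sf Diag} or ${\sf Iso}(\gamma)$. Large dispersion is itself a source of regret, and small dispersion leaves the best price unknown. To beat the exponent $1-\alpha$, the algorithm would have to keep $J_t$ between $t^{\alpha+\eps}$ and $t^{1-\alpha}$ forever. We show that it does not.

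Call an instance \emph{generic} if its optimal load $n^*$ is unique and the optimal price differs from $\mu_e$ on every served arc. Generic instances form an open set of full measure. To see the latter, note that $r_n-r_{n'}$ is positive and homogeneous of degree one in $\theta$ when $n>n'$. So if two loads differ on $e$, they tie at no more than one point of each ray of values of $\theta_e$. Also, by \eqref{eq:foc} in the appendix, $P_n=\mu$ holds for only one value of $\mu/\sigma$.

Fix a generic instance and a served arc. Write $P=P_{n_e^*}$, $X_t=X_t^{n_e^*}$ and $p^*=P(\theta^*,\lambda)$. By \eqref{eq:as}, almost surely the load is eventually $n^*$, and
\begin{equation}\label{eq:priceerr}
(p_{t+1}-p^*)^2=\tO(1/J_t+t^{-\gamma})=\tO(t^{-\alpha}),\qquad(\bar p_t-p^*)^2=\tO(t^{-\alpha}).
\end{equation}
Fix $\eps>0$ so small that $3\gamma/(2+2\gamma)\ge1/2+3\eps$ and $1+10\eps<2(1-\alpha)$. Constants may depend on $\eps$.

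\subsection{Small Gaps Are Traps}

\begin{definition}
Day $t$ is \emph{good} if it is typical with dispersion at least $t^{1/4}$ on every arc, and on our arc $|\bar p_t-p^*|\le t^{-1/10}$ and $|U_t|\le\sqrt t(\log t)^{1/4}$, where $U_t$ is the first coordinate of $S_t$. A good day is \emph{balanced} if $t^{\alpha+\eps}\le J_t\le t^{1-\alpha}$.
\end{definition}

Almost surely all large days are good. Only the condition on $U_t$ is new. Since $\exp(uU_t-Cu^2M_t)$ is a supermartingale for each real $u$, the condition fails on some typical day of $[2^k,2^{k+1}]$ with probability at most $2e^{-c\sqrt k}$, which is summable. By the choice of $\eps$, every balanced day satisfies
\begin{equation}\label{eq:eta}
\eta_t\le J_t^{-1/2-3\eps}.
\end{equation}
Put $g_t=(X_t^2+\eta_t^2)^{1/2}$ and $d=X_{t+1}-X_t$.

\begin{lemma}\label{lem:mom}
Let day $t$ be balanced and $J=J_t$. Then $\E_tx_{t+1}^2\le Cg_t^2$. There is an event $O_t$, whose complement has negligible probability given $\F_t$, on which $x_{t+1}-X_t=\tO(\eta_t)$ and $d=o(g_t)$ uniformly. If also $g_t\le J^{-1/2}$, then for some $a_t\ge0$,
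\begin{gather}
\E_t[d;O_t]=-a_tX_t+O\Big(\frac{g_t(\log t)^{1/4}}{J\sqrt t}\Big)+\tO\Big(\frac{g_t^2}{J^{3/2}}+\frac{\eta_t}t+\frac1{tJ}\Big),\label{eq:m1}\\
\frac{cX_t^2}{J^2}-\tO\Big(\frac{\eta_t^2}{J^2}+\frac1{t^2}\Big)\le\E_t[d^2;O_t]\le\frac{CX_t^2}{J^2}+\tO\Big(\frac{\eta_t^2}{J^2}+\frac1{t^2}\Big).\label{eq:m2}
\end{gather}
\end{lemma}

\begin{proof}
A good day is valid on all arcs. On our arc $|X_t|\le c_0$, and $\hat z=\hat\beta_t\cdot v(\bar p_t)$ is bounded away from zero because $p^*\ne\mu$. Thus $\|\Sigma_t\|\le C\eta_t^2$, by \eqref{eq:H} in the case of {\sf Diag}.

Let $O_t$ be the event that no reset occurs, the next load is $n^*$, $|\tilde\theta_t-\hat\theta_t|\le\eta_t\log t$ and $N_{t+1}\le\log t$. Gaussian and Poisson tails make its complement negligible. The bounds on $x=x_{t+1}$ follow since $P$ is Lipschitz. On $O_t$ we have $\|S_{t+1}\|_{G_{t+1}^{-1}}\le C\log t$, so day $t+1$ is valid by Lemma~\ref{lem:est}(a). Then \eqref{eq:step} gives $d=\tO(g_t/J+1/t)=o(g_t)$.

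Next we sharpen the bound on $\zeta_t$. Let $\Delta=\hat\beta_t-\beta^*$, and let $\bar\ell_i''$ be the average of $\ell_i''(\beta\cdot v(p_i))$ along the segment from $\beta^*$ to $\hat\beta_t$. The equation $\partial_a(\calL_t+\pi)(\hat\beta_t)=0$ reads
\[
0=U_t+(\Delta\cdot v(\bar p_t))\sum_{i\le t}\bar\ell_i''-\Delta_b\sum_{i\le t}\bar\ell_i''(p_i-\bar p_t)+O(1).
\]
By Lemma~\ref{lem:est}, the third term is $\tO(\sqrt J)=o(\sqrt t)$. Hence $\zeta_t\le C(\log t)^{1/4}/\sqrt t$.

The explicit terms of \eqref{eq:step} have bounded second moments, so we may average them without restricting to $O_t$, at negligible cost. By \eqref{eq:bias}, the first has mean at most
\[
C\,\E_t\Big[\Big(\frac{|x|}J+\frac{\log t}t\Big)\Big(\zeta_t+|x|\sqrt{\frac{\log t}J}\Big)\Big]
\]
in absolute value. The second has mean $\tO(t^{-3/2})$. Since $N$ is independent of $x$, the third has mean $-a_tX_t+\tO(\eta_t/t)$ with $a_t=\E_t[N/M_{t+1}]$. The remainder has mean $O(g_t^2/J^2+1/(tJ))$. Using $t^{-1/2}\le\eta_t$ and $g_t\le J^{-1/2}$ gives \eqref{eq:m1}.

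Squaring \eqref{eq:step} gives the upper bound in \eqref{eq:m2}. On $O_t\cap\{N=1\}$ we have $|d|\ge c|X_t|/J-\tO(\eta_t/J+1/t)$, which gives the lower bound.
\end{proof}

\begin{proposition}\label{prop:trap}
If day $\tau$ is balanced and $|X_\tau|\le J_\tau^{-1/2-2\eps}$, then with probability at least $1/2$ given $\F_\tau$, some later day is not balanced.
\end{proposition}

\begin{proof}
Condition on $\F_\tau$. Put $j=J_\tau$, $\delta=j^{-1/2-\eps}$, $q=1-\eps/4$ and $V_t=g_t^q$. Let $\tau'$ be the first day after $\tau$ that is not balanced, or has $J_t>2j$, or has $|X_t|>\delta$. Every $t\in[\tau,\tau')$ satisfies $t\le t_{\max}:=(2j)^{1/(\alpha+\eps)}\le(2j)^3$ and $g_t\le2\delta$. In particular $\log t\asymp\log j$, and all of Lemma~\ref{lem:mom} applies.

For $F(y)=g^q$ with $g=(y^2+\eta_t^2)^{1/2}$, we have
\[
F'(y)=qyg^{q-2},\qquad F''(y)=-q(1-q)g^{q-2}+q(2-q)\eta_t^2g^{q-4}.
\]
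Also $V_{t+1}\le F(X_{t+1})$, since $\eta_t$ decreases. Expand $F$ to second order on $O_t$, where $g=(1+o(1))g_t$ along the step. By \eqref{eq:m2}, $X_t^2=g_t^2-\eta_t^2$ and $\eta_t^2\ge1/t$, the second-order term has mean at most
\[
-cV_t/j^2+\tO\big(\eta_t^q(j^{-2}+t^{-1})\big).
\]
In the first-order term, $-a_tX_tF'(X_t)\le0$ and $|F'(X_t)|\le g_t^{q-1}\le\eta_t^{q-1}$. The term $g_t^2/J^{3/2}$ of \eqref{eq:m1} contributes $\tO(V_t\delta/j^{3/2})=o(V_t/j^2)$. As $V_{t+1}$ is bounded off $O_t$, we obtain for $\tau\le t<\tau'$
\begin{equation}\label{eq:lyap}
\E_tV_{t+1}\le(1+k_t)V_t-\frac{cV_t}{j^2}+h_t,
\end{equation}
where
\[
k_t=\Big(\frac{C(\log j)^{1/4}}{j\sqrt t}-\frac c{j^2}\Big)_+,\qquad h_t=(\log j)^C\eta_t^{q-1}\Big(\frac{\eta_t}{j^2}+\frac{\eta_t}t+\frac1{tj}\Big).
\]

We have $k_t=0$ for $t>Cj^2\sqrt{\log j}$. Hence $\sum k_t\le C\sqrt{\log j}$ and $\prod(1+k_t)=j^{o(1)}$. Over $\tau\le t\le t_{\max}$ we have
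\[
\eta_t^{q-1}\le Cj^{3\eps/8},\qquad\sum\eta_t\le Ct_{\max}^{3\alpha/2}\le Cj^{3/2-2\eps},\qquad\sum\frac{\eta_t}t\le C\eta_\tau\le Cj^{-1/2-3\eps}.
\]
The middle bound uses $\alpha+\eps\le3/4$. Thus $\sum h_t=\tO(j^{-1/2-13\eps/8})$. Moreover $V_\tau\le2j^{-1/2-7\eps/4}$. Divide \eqref{eq:lyap} by $\prod_{\tau\le s\le t}(1+k_s)$ and sum up to the bounded stopping time $\tau'$. This gives
\[
\E V_{\tau'}+\frac c{j^2}\,\E\sum_{\tau\le t<\tau'}V_t\le j^{-1/2-3\eps/2}.
\]
By Markov's inequality, $\Pr[|X_{\tau'}|>\delta]\le j^{-\eps/2}$. By \eqref{eq:update} and $\E_tx_{t+1}^2\le Cg_t^2\le2C\delta V_t$,
\[
\E[J_{\tau'}-j]\le C\delta j^2j^{-1/2-3\eps/2}=o(j).
\]
So with probability $1-o(1)$ neither $|X_{\tau'}|>\delta$ nor $J_{\tau'}>2j$ holds, and then day $\tau'$ is not balanced.
\end{proof}

Let $\Omega_\eps$ be the event that $t^{\alpha+\eps}\le J_t\le t^{1-\alpha}$ for all large $t$.

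\begin{lemma}\label{lem:sign}
Almost surely on $\Omega_\eps$, for all large $t$ we have $X_t\ne0$, $X_t(p^*-\bar p_t)\ge0$ and $x_{t+1}-X_t=\tO(\eta_t)$.
\end{lemma}

\begin{proof}
Up to a null set, $\Omega_\eps$ is the union over $s$ of the events that all days from $s$ on are balanced. On each such event, its probability given $\F_t$ tends to one by L\'evy's zero--one law. Proposition~\ref{prop:trap} therefore forces $|X_t|>J_t^{-1/2-2\eps}$ for all large $t$. By Borel--Cantelli, $O_t$ also holds for all large $t$. Now \eqref{eq:eta} and Lemma~\ref{lem:mom} show that $X_{t+1}$ and $x_{t+1}$ have the sign of $X_t$. By \eqref{eq:update}, $\bar p_t$ eventually moves in that direction only, and its limit is $p^*$.
\end{proof}

\subsection{Traps Cannot Be Avoided}

Lemma~\ref{lem:sign} says that on $\Omega_\eps$ the algorithm eventually always knows on which side of $\bar p_t$ the best price lies. We show that the data do not contain this much information.

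Keep the other arcs and all rates fixed. Let $\mathcal B$ be a closed disc of values of $\beta$ in the interior of $K$, all generic with the same $n^*$, on which $P(\cdot,\lambda)$ varies by less than $c_0/2$. For the analysis only, draw $\beta^*$ uniformly from $\mathcal B$. The almost sure statements above remain true. The history $\F_t$ does not include $\beta^*$, so conditioning on it now gives the exact posterior.

\begin{lemma}\label{lem:post}
Let $Z_t=\sqrt{J_t}\,(p^*-P(\hat\theta_t,\lambda))$. There is a deterministic $C$ such that almost surely:
\begin{enumerate}
\item[(a)] for all large $t$ and all $u>0$, $\Pr[\,|p^*-\bar p_t|\le uJ_t^{-1/2}\mid\F_t]\le Cu$;
\item[(b)] for all large $t$, $\E_tZ_t^2\le C$;
\item[(c)] for every $u$ and each sign, $\liminf_t\Pr[\pm Z_t>u\mid\F_t]>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The posterior density is proportional to $e^{\calL_t}$ on $\mathcal B$, since no other factor in the likelihood of the history depends on $\beta^*$. Use the coordinates
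\[
y_1=\sqrt{M_t}\,(\beta-\hat\beta_t)\cdot v(\bar p_t),\qquad y_2=\sqrt{J_t}\,(b-\hat b_t).
\]
The gradient $\nabla\calL_t(\hat\beta_t)=-\nabla\pi(\hat\beta_t)$ is bounded. So \eqref{eq:gram} and \eqref{eq:hess} give
\[
-C-C|y|^2\le\calL_t(\beta)-\calL_t(\hat\beta_t)\le C-c|y|^2.
\]
Almost surely $J_t\to\infty$ and $\hat\beta_t$ tends to an interior point of $\mathcal B$. Hence the convex image of $\mathcal B$ eventually contains any given bounded set, and on this image the posterior density of $y$ lies between $ce^{-C|y|^2}$ and $Ce^{-c|y|^2}$.

As a function of $y$, $Z_t$ vanishes at the origin and has bounded gradient. Its derivative in $y_2$ is $\nabla_\beta P\cdot(\bar p_t,1)$, which is at most $-c$ for large $t$ by Lemma~\ref{lem:price}. Integrating first in $y_2$ proves (a), and $|Z_t|\le C|y|$ proves (b). For (c), take a fixed unit square far enough along the $y_2$-axis in either direction.
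\end{proof}

\begin{proposition}\label{prop:null}
When $\beta^*$ is uniform on $\mathcal B$, $\Pr[\Omega_\eps]=0$.
\end{proposition}

\begin{proof}
Write $\hat p_t=\bar p_t+X_t$. On $\Omega_\eps$ we have $\hat p_t-P(\hat\theta_t,\lambda)=\tO(t^{-1/2})=o(J_t^{-1/2})$.

We first show that $J_tX_t^2\to\infty$ almost surely on $\Omega_\eps$. Since $p^*=\lim\bar p_t$, the event that $X_t(p^*-\bar p_t)\ge0$ for all $t\ge s$ is determined by the infinite history. Lemma~\ref{lem:sign} and L\'evy's law thus give $\Pr[X_t(p^*-\bar p_t)\ge0\mid\F_t]\to1$ on $\Omega_\eps$. But
\[
\sqrt{J_t}\,(p^*-\bar p_t)=Z_t+\sqrt{J_t}\,X_t+o(1),
\]
with an $\F_t$-measurable error term. As $X_t\neq0$, a bounded subsequence of $\sqrt{J_t}X_t$ would contradict Lemma~\ref{lem:post}(c).

Now fix $u>0$, and let $I_t$ indicate the $\F_t$-measurable event $\E_t(\hat p_t-p^*)^2\le X_t^2/u$. By Lemma~\ref{lem:post}(b), on $\Omega_\eps$ we have $I_t=1$ for all large $t$. Let $\tau_k$ be the first $t$ with $\sum_{s\le t}I_sX_s^2\ge k$, or infinity if there is none, and put
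\[
\Gamma_k=\sum_{s\le\tau_k}I_s(1+N_{s+1}^2)(\hat p_s-p^*)^2 .
\]
The gaps are bounded and $N_{s+1}$ is independent of $(\F_s,\beta^*)$, so $\E\Gamma_k\le Ck/u$.

On $\Omega_\eps$ we have $X_s^2\ge s^{\alpha-1}$ for large $s$. So $\sum_{s\le t}X_s^2\ge ct^\alpha$ for large $t$, and $\tau_k$ is finite. Write
\[
X_s=(\hat p_s-p^*)-\frac1{M_s}\sum_{i\le s}w_i,\qquad w_i=N_i(\hat p_{i-1}-p^*)+N_i(x_i-X_{i-1}),
\]
with $X_0=0$. Apply Hardy's inequality $\sum_{s\le t}(s^{-1}\sum_{i\le s}w_i)^2\le4\sum_{i\le t}w_i^2$, the eventual bound $M_s\ge\lambda s/2$, and the last part of Lemma~\ref{lem:sign}. With a deterministic $C$,
\[
\sum_{s\le\tau_k}X_s^2\le C\Gamma_k+\tO(\tau_k^{1-\gamma}).
\]
Since $1-\gamma<\alpha$, the last term is of smaller order than the left side, which is at least $k$. Thus $\Gamma_k\ge k/(2C)$ for all large $k$, almost surely on $\Omega_\eps$. Fatou's lemma and Markov's inequality give $\Pr[\Omega_\eps]\le C'/u$, and $u$ was arbitrary.
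\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact} and of the rest of Theorem~\ref{thm:other}]
We keep $\beta^*$ uniform on $\mathcal B$. Let
\[
Y_t=\sum_{i\le t}N_i(p_i-p^*)^2=J_t+M_t(\bar p_t-p^*)^2 .
\]
By Lemma~\ref{lem:price}, $\Reg_e(t)\asymp\sum_{i\le t}(p_i-p^*)^2$. So $\Reg_e(t)\ge cY_t/\log t$ for large $t$.

Whether the inequality of Lemma~\ref{lem:post}(a) holds on day $t$ is determined by $\F_t$. The probability that it holds and $|\bar p_t-p^*|\le t^{-\eps}J_t^{-1/2}$ is therefore at most $Ct^{-\eps}$, which is summable over powers of two. Since $Y_t$ and $J_t$ are nondecreasing, almost surely
\[
Y_t\ge\max\{J_t,\ ct^{1-2\eps}/J_t\}\qquad\text{for all large }t.
\]
Hence $Y_t\ge ct^{1/2-\eps}$ for all large $t$. By Proposition~\ref{prop:null}, also
\begin{equation}\label{eq:io}
Y_t\ge ct^{1-\alpha-3\eps}\qquad\text{for infinitely many }t.
\end{equation}

It remains to find days with small regret. Take a large $t$ satisfying \eqref{eq:io}, and let $s=\lceil t^{1+10\eps}\rceil$. By \eqref{eq:priceerr} and $10\alpha>3$, we have $M_t(\bar p_s-p^*)^2=o(Y_t)$. Therefore
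\[
J_s\ge\sum_{i\le t}N_i(p_i-\bar p_s)^2\ge Y_t/2-M_t(\bar p_s-p^*)^2\ge ct^{1-\alpha-3\eps}.
\]
For $T=\lceil t^{2(1-\alpha)}\rceil\ge s$, \eqref{eq:priceerr} now gives
\[
\Reg_e(T)=\tO\big(s^{1-\alpha}+T/J_s+T^{1-\gamma}\big)=\tO(T^{1/2+10\eps}).
\]
Let $\eps\to0$ along a sequence. Together with the upper bound from \eqref{eq:priceerr}, this shows that the upper and lower limits for $\Reg_e$ are almost surely $1-\alpha$ and $1/2$.

For fixed parameters on the other arcs, countably many discs $\mathcal B$ cover the generic values for which $e$ is served. By Fubini's theorem the conclusion holds for almost every instance, on all served arcs. The load is eventually $n^*$, so $\Reg(T)=\sum_{e\text{ served}}\Reg_e(T)+O(1)$. This sum is nonempty when $\OPT>0$, so its upper exponent is $1-\alpha$. Finally, a smaller upper exponent for $\E\,\Reg(T)$ would give a smaller one almost surely, by Markov's inequality and Borel--Cantelli along powers of two.
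\end{proof}

\section{Conclusion}

In the Gaussian-Poisson model, and with the conventions of Algorithm~\ref{alg}, Thompson sampling with a diagonal Laplace approximation learns an optimal dispatching and pricing plan. For almost every profitable instance its upper regret exponent is $2/3$, and keeping the off-diagonal entry of each Hessian gives $O(\sqrt T\log T)$ instead. Our constants depend on the instance, and we have not tracked their dependence on the network. It remains open what happens when responses are observed only on arcs that receive cars, when the perturbation variances are summable, and when demand on an arc has more than two valuation parameters.

\begin{thebibliography}{99}\small
\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.
\bibitem{at} T.~W. Anderson and J.~B. Taylor. Some experimental results on the statistical properties of least squares estimates in control problems. \emph{Econometrica}, 44, 1976.
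\bibitem{br} J.~Broder and P.~Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60, 2012.
\bibitem{cl} O.~Chapelle and L.~Li. An empirical evaluation of Thompson sampling. In \emph{NeurIPS}, 2011.
\bibitem{dbz} A.~V. den Boer and B.~Zwart. Simultaneously learning and optimizing using controlled variance pricing. \emph{Management Science}, 60, 2014.
\bibitem{hlz} Z.~Huang, H.~Lam, and H.~Zhang. Bayesian bandit algorithms with approximate inference in stochastic linear bandits. arXiv:2406.14071, 2024.
\bibitem{kz} N.~B. Keskin and A.~Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62, 2014.
\bibitem{kh} R.~Khasminskii. \emph{Stochastic Stability of Differential Equations}. Springer, second edition, 2012.
\bibitem{lr} T.~L. Lai and H.~Robbins. Iterated least squares in multiperiod control. \emph{Advances in Applied Mathematics}, 3, 1982.
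\bibitem{lw} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10, 1982.
\bibitem{lb} M.~S. Lobo and S.~Boyd. Pricing and learning with uncertain demand. Working paper, 2003.
\bibitem{phan} M.~Phan, Y.~Abbasi-Yadkori, and J.~Domke. Thompson sampling with approximate inference. In \emph{NeurIPS}, 2019. arXiv:1908.04970.
\bibitem{pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.
\bibitem{rts} C.~Riquelme, G.~Tucker, and J.~Snoek. Deep Bayesian bandits showdown. In \emph{ICLR}, 2018. arXiv:1802.09127.
\bibitem{wz} N.~Walton and Y.~Zhang. Perturbed pricing. arXiv:2010.12300, 2020.
\bibitem{wuz} Y.~Wu and A.~Zeevi. Oblivious learning and collusive pricing. arXiv:2606.05363, 2026.
\bibitem{zhao} Z.~Zhao, X.~Chen, X.~Zhang, and Y.~Zhou. Dynamic car dispatching and pricing: Revenue and fairness for ridesharing platforms. In \emph{IJCAI}, 2022. arXiv:2207.06318.
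\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:price}}

Let $\xi$ be the $n$-th arrival time of a unit-rate Poisson process. Then $\partial_y\Theta(n,y)=\Pr[\xi>y]$, so
\[
\Theta(n,e^u)=\int_{-\infty}^ue^w\Pr[\log\xi>w]\,dw .
\]
The density of $\log\xi$ is proportional to $\exp(nw-e^w)$, which is log-concave. Integrals of a log-concave function over half-lines are log-concave in the endpoint~\cite{pre}. Applying this twice shows that $\log\Theta(n,e^u)$ is concave, and its derivative is positive. Since $(\log\Phi)'>0>(\log\Phi)''$, the function $k(z)=\partial_z\log\Theta(n,\lambda\Phi(z))$ satisfies $k>0>k'$.

Thus $\partial_p^2\log\mathcal R=-p^{-2}+b^2k'<0$, and $\mathcal R\to0$ at both ends of $(0,\infty)$. The maximum is unique and nondegenerate, and is the solution of
\begin{equation}\label{eq:foc}
\Psi(p,\beta):=pb\,k(a-bp)=1 .
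\end{equation}
We have $\partial_p\Psi=bk-pb^2k'>0$, $\partial_a\Psi=pbk'<0$ and $\nabla_\beta\Psi\cdot(p,1)=pk>0$. By the implicit function theorem, $P_n$ is smooth, $\partial_\mu P_n>0$ and $\nabla_\beta P_n\cdot(P_n,1)<0$. Compactness makes the bounds uniform and extends the last one to $p$ near $P_n$. \qed

\subsection{Proof of Lemma~\ref{lem:typical}}

The first two conditions fail with negligible probability, by Poisson tail bounds. Likewise we may assume $\lambda s/2\le M_s\le2\lambda s$ for all $s\in[\sqrt t,t]$.

On a valid day $s$ with this property, $(H_s)_{11}\le Cs$. So under each of the four rules, the Gaussian draw of $\mu$ has variance at least $c/s$ given the draw of $\sigma$. A reset draw has bounded density. Since $\partial_\mu P_n\ge c$ on $K$, on valid and invalid days alike,
\[
\Pr\big[\min_n|P_n(\tilde\theta_s,\hat\lambda_s)-\bar p_s|\le u\mid\F_s\big]\le Cu\sqrt s .
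\]
Hence, with conditional probability at least $c$, we have $N_{s+1}=1$ and $J_{s+1}-J_s\ge c/s$. By Azuma's inequality, each dyadic block inside $[\sqrt t,t]$ adds at least a constant to the dispersion, except with negligible probability. So $J_t\ge c\log t\ge J_0$.

Given the past, the prices and $N_i\ge1$, both $\ell_i'(z_i^*)/\sqrt{N_i}$ and $(A_i-N_i\Phi(z_i^*))/\sqrt{N_i}$ are centered and $C$-sub-Gaussian. Apply \eqref{eq:sn} with $u_i=\sqrt{N_i}\,v(p_i)$, $w=1$ and $\delta=t^{-5}$. We have $\det(I+G_t)\le Ct^2$, and $I+G_t\preceq CG_t$ when $J_t\ge1$ by \eqref{eq:gram}. This gives the last condition. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

(a) For $\beta=\beta^*+\Delta\in K$, \eqref{eq:hess} gives
\[
\calL_t(\beta)-\calL_t(\beta^*)\le s\|\Delta\|_{G_t}-c\|\Delta\|_{G_t}^2 .
\]
If $\|\Delta\|_{G_t}\ge C's$ for a large $C'$, this is less than $\pi(\beta^*)-\sup\pi$, so $\beta$ has smaller posterior density than $\beta^*$. This proves the first claim.

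If $J_t\ge Cs^2$, the ellipse $\|\Delta\|_{G_t}\le C's$ lies inside $K$ by \eqref{eq:gram}. By concavity of $\calL_t$, the inequality $\calL_t(\beta)-\calL_t(\beta^*)<\pi(\beta^*)-\sup\pi$ extends from its boundary to its whole exterior. So a global maximizer exists and every maximizer lies in the ellipse. At a critical point, $H_t$ is obtained from $W_t$ by the Jacobian of the change of coordinates, so $H_t\succ0$.

(b) Replacing each argument $\beta\cdot v(p_i)$ by $z=\beta\cdot v(\bar p_t)$ changes the sum by at most $CJ_t$. Now $\ell_i''(z)$ is a combination of $N_i$ and $A_i$ with bounded coefficients independent of $i$. We have $\sum N_i(p_i-\bar p_t)=0$, and
\[
\sum_iA_i(p_i-\bar p_t)=-S_t'\cdot(\bar p_t,1)+\sum_iN_i\big(\Phi(z_i^*)-\Phi(\beta^*\cdot v(\bar p_t))\big)(p_i-\bar p_t).
\]
Since $\|(\bar p_t,1)\|_{G_t}^2=J_t$, the first term is $O(\sqrt{J_t\log t})$. The second is $O(J_t)$. \qed

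\subsection{Proof of Lemma~\ref{lem:explore}}

The event $N_{t+1}=1$ is independent of the draws. It therefore suffices to bound $|P_n(\tilde\theta_t,\hat\lambda_t)-\bar p_t|$ from below for all $n$ at once, with constant probability. After a reset, all these distances exceed a constant with probability at least $3/4$, because $\partial_\mu P_n\ge c$. This also settles invalid days.

On a valid day let $s^2=\|\Sigma_t\|$. For the rules based on $H_t$ we have $s^2\le C/J_t$. So under every rule, $s$ is as small as we wish when $J_0$ and $t$ are large. Let $s_n^2=\nabla_\theta P_n^\top\Sigma_t\nabla_\theta P_n$, evaluated at $(\hat\theta_t,\hat\lambda_t)$. We claim that
\begin{equation}\label{eq:sd}
s_n\ge c(s+\eta_t)\qquad\text{if }|X_t^n|\le c_0,
\end{equation}
with $J_t^{-1/2}$ in place of $\eta_t$ for {\sf Full} and {\sf Marg}.

For ${\sf Iso}(\gamma)$ this follows from $\partial_\mu P_n\ge c$. For {\sf Full}, put $w=(\bar p_t,1)$. By Cauchy--Schwarz and Lemma~\ref{lem:price},
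\[
s_n^2=\nabla_\beta P_n^\top W_t^{-1}\nabla_\beta P_n\ge\frac{(\nabla_\beta P_n\cdot w)^2}{w^\top W_tw}\ge\frac c{J_t}.
\]
For {\sf Marg}, use in addition that a positive definite $2\times2$ matrix is at most twice its diagonal part.

For {\sf Diag}, let $\hat z=\hat\beta_t\cdot v(\bar p_t)$. Since $\partial_\mu\beta=(1/\sigma,0)$ and $\partial_\sigma\beta=-\beta/\sigma$, \eqref{eq:gram} and \eqref{eq:hess} give
\begin{equation}\label{eq:H}
(H_t)_{11}\asymp t,\qquad(H_t)_{22}\asymp t\hat z^2+J_t .
\end{equation}
We have $\hat\beta_t=\hat b_tw+(\hat z,0)$. So if $|\hat z|$ is below a small constant, Lemma~\ref{lem:price} bounds both $|\partial_\sigma P_n|$ and $\partial_\mu P_n$ from below, and \eqref{eq:sd} follows. Otherwise $s^2\asymp1/t$, and $\partial_\mu P_n\ge c$ suffices.

If the Gaussian draw lies in $K$, then $P_n(\tilde\theta_t,\hat\lambda_t)-\bar p_t=\xi_n+O(|\tilde\theta_t-\hat\theta_t|^2)$, where the linear part $\xi_n$ has the unconditional law $\mathcal N(X_t^n,s_n^2)$ given $\F_t$. For every such Gaussian, $\Pr[|\xi_n|\le u(|X_t^n|+s_n)]\le Cu$. When $|X_t^n|\le c_0$, the error term exceeds $us_n/2$ with probability at most $Cs/u$, by \eqref{eq:sd} and Markov's inequality. When $|X_t^n|>c_0$, the probability that the draw lies in $K$ and gives a distance below $c_0/2$ is at most $Cs^2$. Choose $u$ small and then $J_0$ large, so that these failure probabilities sum to at most $1/4$ over all $n$. Together with the reset case, this proves the lemma. \qed

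\subsection{Proof of Lemma~\ref{lem:step}}

Let $\Delta=\hat\beta_{t+1}-\hat\beta_t$, $v=v(p_{t+1})$ and $W=W_t(\hat\beta_t)$. Let $\overline W$ be the average of $W_{t+1}$ along the segment between the two estimates, which lies in $K$. Both estimates are critical points, so $\overline W\Delta=\psi v$.

Put $h=\|v\|_{W^{-1}}$. By \eqref{eq:gram} and \eqref{eq:hess}, $h^2\asymp1/t+x^2/J\le C/J$ and $\overline W\succeq cW$. Therefore $\|\Delta\|_W\le CNh$ and $|\Delta|\le CNh/\sqrt J$. The bound on third derivatives and $vv^\top\preceq h^2W$ give
\[
\|W^{-1/2}(\overline W-W)W^{-1/2}\|\le C(|\Delta|+Nh^2)\le CNh/\sqrt J .
\]
Since $\Delta-\psi W^{-1}v=W^{-1}(W-\overline W)\Delta$, it follows that
\[
|\Delta-\psi W^{-1}v|+|\Delta|^2\le CN^2h^2/J .
\]
Also $\hat\lambda_{t+1}-\hat\lambda_t=(N-\hat\lambda_t)/(t+1)+O(N^2/t^2)$, because clipping requires $N\ge ct$. Taylor's formula for $P_n$ and \eqref{eq:update} now give \eqref{eq:step}, with $\nu=\partial_\lambda P_n/(t+1)$ and $\kappa x+\rho=\nabla_\beta P_n^\top W^{-1}v$.

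To read off $\kappa$ and $\rho$, use the linear coordinates $(\beta\cdot v(\bar p_t),b)$. In them $v$ becomes $(1,-x)$, and the second component of the gradient of $P_n$ is $\nabla_\beta P_n\cdot(\bar p_t,1)$. Moreover $W\asymp\mathrm{diag}(t,J)$, and $|W_{12}|\le CJ\log t$ by Lemma~\ref{lem:est}(b). Hence $(W^{-1})_{22}\asymp1/J$, and the other entries of $W^{-1}$ are $O((\log t)/t)$. We conclude that
\[
\rho=O\Big(\frac{\log t}t\Big),\qquad\kappa=-(W^{-1})_{22}\,\nabla_\beta P_n\cdot(\bar p_t,1)+O\Big(\frac{\log t}t\Big).
\]
Lemma~\ref{lem:price} and $J\le t^{3/4}$ give the stated bounds on $\kappa$. \qed

\end{document}
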